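\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}{Problem}
\newcommand{\M}{\mathcal{M}}

\title{A Short Proof of Hsu's Theorem on MMS Allocations of Mixed Manna}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose $m$ indivisible items are divided among $n$ agents with additive utilities of arbitrary sign. Hsu proved that a maximin share (MMS) allocation exists if $m\le n+5$ and either $n\le 3$, or some agent has a non-negative MMS guarantee, or every agent regards every item as a chore. We give a short, self-contained proof of this theorem. It consists of a direct argument for three agents and eight items, followed by one induction in which signs play no role. The induction shows that $m\le n+5$ suffices whenever every agent has an MMS partition with no empty bundle, and Hsu's last two cases follow from this in a few lines. We also show that $m\le n+5$ alone does not suffice, by giving an instance with $28$ agents, $33$ items and no MMS allocation.
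\end{abstract}

\section{Introduction}

When indivisible items are shared among several agents, it may be impossible to give everyone a proportional share. Budish \cite{Bud11} proposed a more modest benchmark. Each agent partitions the items into as many bundles as there are agents, making the worst bundle as good as she can. Such a partition is an \emph{MMS partition} for her, and the utility of its worst bundle is her \emph{maximin share (MMS) guarantee}. An allocation is \emph{MMS} if it meets the guarantee of every agent.

Even with additive utilities, which we assume throughout, MMS allocations need not exist \cite{KPW16}. They do exist when the number $m$ of items is close to the number $n$ of agents. For goods, this was shown for $m\le n+3$ by Bouveret and Lema\^itre \cite{BL16}, for $m\le n+4$ by Kurokawa, Procaccia and Wang \cite{KPW16}, and for $m\le n+5$ by Feige, Sapir and Tauber \cite{FST21}. The last paper also gives counterexamples with three agents and nine items, both for goods and for chores.

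Hsu \cite{Hsu24} carried the bound $n+5$ over to chores and to a large part of the \emph{mixed manna} setting, in which an item may have utility of either sign. His proof, the only one we know, has three branches. For three agents, it separates cases by bundle sizes, adds a ninth item, and applies a proposition of \cite{FST21} that needs a case analysis of its own. For instances with an agent whose guarantee is non-negative, it runs an induction on positive guarantees. For chores, it develops another reduction and runs a second induction. The aim of this paper is to give a simpler proof.

\subsection{Our Contribution}

Call an agent \emph{non-negative} if her MMS guarantee is at least zero, and a \emph{chores agent} if no item has positive utility to her. We prove Hsu's theorem in full.

\begin{theorem}[Hsu \cite{Hsu24}]\label{thm:main}
An instance with additive utilities and $m\le n+5$ admits an MMS allocation in each of the following cases.
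\begin{enumerate}
\item There are at most three agents.
\item Some agent is non-negative.
\item Every agent is a chores agent.
\end{enumerate}
\end{theorem}

Two things shorten the proof. First, a counterexample with three agents and at most eight items would force the three MMS partitions into a single pattern. In that pattern, one of two explicit allocations is MMS. No ninth item and no nine-item proposition are needed.

Second, the induction does not need to know the signs of the utilities. It only needs partitions without empty bundles. A single induction therefore gives the following statement, from which cases (2) and (3) follow at once.

\begin{theorem}\label{thm:nonempty}
Suppose that utilities are additive, $m\le n+5$, and every agent has an MMS partition with no empty bundle. Then an MMS allocation exists.
\end{theorem}

The only result we use without proof is Hall's marriage theorem.

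Theorem \ref{thm:nonempty} also covers some instances outside Theorem \ref{thm:main}, since it allows agents who have a negative guarantee and value some items positively. Hsu \cite[Problem 1]{Hsu24} asked whether $m\le n+5$ suffices with no further condition. It does not, as a separate construction shows.

\begin{proposition}\label{prop:example}
For every $n\ge3$ there is a mixed manna instance with $n$ additive agents and $6\lceil\log_2 n\rceil+3$ items that has no MMS allocation. In particular, there is one with $n=28$ and $m=33=n+5$.
\end{proposition}

\subsection{Related Work}

\textbf{Sources of the argument.} Several of our ingredients are known, and we reprove them in the form we need. Sorting the items is due to \cite{BL16}. Merging two bundles after deleting a poor pair appears in \cite{FST21,Hsu24}. The two steps of our induction are versions of Lemmas 7 and 9 of \cite{Hsu24}. The second is the lone divider method of Kuhn \cite{Kuh67} (see also \cite{AS22}), which Hummel \cite{Hum23} applied to small bundles of goods. Replacing agents by copies of an agent with a positive guarantee is Hsu's mimicking device.

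For three agents, the fact that two MMS partitions in a counterexample have at most one empty intersection is Corollary 11 of \cite{Hsu24}. One of our two final allocations adapts an exchange from Proposition 23 of \cite{FST21}. What we add is the direct conclusion on eight items, and the hypothesis of Theorem \ref{thm:nonempty} together with a way to preserve it under induction.

\medskip\noindent
\textbf{Many agents.} For goods and for chores separately, the constant $5$ can be increased when $n$ is large \cite{Hum23}. Feige \cite{Fei26} showed that $n+c\log n$ items can be allowed for some $c>0$ and all large $n$, and Ezra and Garbuz \cite{EG26} gave additive counterexamples with $n+O(\log n)$ items. For arbitrary non-additive utilities, Feige used partitions with many empty bundles to obtain counterexamples with $\log_2 n+O(1)$ items. Proposition \ref{prop:example} is a counterpart of these examples for additive mixed manna. We have not seen it stated, but its method of perturbing a common utility function goes back to \cite{KPW16}.

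\subsection{Organization}

Section \ref{sec:pre} fixes notation and records two elementary lemmas. Section \ref{sec:proof} proves Theorems \ref{thm:main} and \ref{thm:nonempty}, and Section \ref{sec:disc} discusses what remains open. Proposition \ref{prop:example} is proved in Appendix \ref{app} and is not used elsewhere.

\section{Preliminaries}\label{sec:pre}

\subsection{The Model}

An \emph{instance} $I$ has agents $1,\dots,n$, a set $\M=\{o_1,\dots,o_m\}$ of items, and a real utility $u_i(o)$ for each agent $i$ and item $o$. A \emph{bundle} is a subset $S\subseteq\M$, and $u_i(S)=\sum_{o\in S}u_i(o)$. Bundles of sizes one, two and three are \emph{singletons}, \emph{pairs} and \emph{triples}. Partitions may have empty bundles. An \emph{allocation} is a partition $(\pi_1,\dots,\pi_n)$ of $\M$ in which agent $i$ receives $\pi_i$. A \emph{dummy} is an item of utility zero to every agent.

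\subsection{Maximin Share Allocations}

The MMS guarantee of agent $i$ is $\mu_i=\max_\pi\min_k u_i(\pi_k)$, where $\pi$ ranges over all allocations. It is convenient to let each agent have an arbitrary real \emph{threshold} $t_i$, which stays fixed when agents or items are added or removed.

A bundle $S$ \emph{satisfies} agent $i$ if $u_i(S)\ge t_i$. A \emph{witness} for $i$ is a partition of $\M$ into $n$ bundles that all satisfy $i$. An allocation is \emph{satisfactory} if every agent is satisfied by her own bundle. When $t_i=\mu_i$ for all $i$, the witnesses are the MMS partitions and the satisfactory allocations are the MMS allocations.

\subsection{Reduction Rules}

\begin{lemma}\label{lem:basic}
Fix an agent $i$.
\begin{enumerate}
\item[(a)] If a set has a partition into $k$ bundles that all satisfy $i$, then every partition of it into $k$ bundles has a bundle that satisfies $i$.
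\item[(b)] If two disjoint bundles $P,Q$ satisfy $i$ and $S\subseteq P\cup Q$ does not, then $(P\cup Q)\setminus S$ satisfies $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), the set has utility at least $kt_i$. In (b), $u_i(P)+u_i(Q)-u_i(S)>2t_i-t_i$.
\end{proof}

\begin{lemma}[\cite{BL16}]\label{lem:sort}
Obtain $I'$ from $I$ by permuting the item utilities of each agent $i$ so that $u_i(o_1)\ge\dots\ge u_i(o_m)$. Every witness in $I$ yields a witness in $I'$ with the same bundle sizes. If $I'$ has a satisfactory allocation, then so does $I$.
\end{lemma}
\begin{proof}
For the first claim, apply the agent's permutation to her witness. For the second, take a satisfactory allocation of $I'$. For $k=1,\dots,m$, let the owner of $o_k$ pick her best remaining item in $I$. Only $k-1$ items are gone, so her pick is worth at least her $k$th largest item utility, which is the utility of $o_k$ in $I'$.
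\end{proof}

\section{Existence of MMS Allocations}\label{sec:proof}

\subsection{$I$ has at most three agents}

\begin{proposition}\label{prop:three}
Suppose that every agent has a witness, and that either $n\le2$, or $n=3$ and $m\le8$. Then there is a satisfactory allocation.
\end{proposition}
\begin{proof}
The case $n=1$ is trivial. If $n=2$, agent $2$ chooses from the witness of agent $1$, using Lemma \ref{lem:basic}(a). Let $n=3$, fix witnesses $\pi^1,\pi^2,\pi^3$, and suppose that no allocation is satisfactory. Then for distinct agents $i,j$:
\begin{itemize}
\item[$(*)$] There is no partition of $\M$ into three bundles such that $i$ and $j$ are each satisfied by at least two bundles, and every bundle satisfies $i$ or $j$.
\end{itemize}
Indeed, given such a partition, let the third agent take a bundle that satisfies her. Each of $i,j$ is satisfied by a remaining bundle, and each remaining bundle satisfies one of them, so they can be matched to the two bundles.

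\emph{The pattern of the witnesses.} If a bundle $A$ of $\pi^i$ is disjoint from a bundle $B$ of $\pi^j$, then $A$ satisfies $j$. Suppose not. As $A$ lies in the union of the other two bundles of $\pi^j$, the set $C=\M\setminus(A\cup B)$ satisfies $j$ by Lemma \ref{lem:basic}(b). As $B\cup C$ is the union of two bundles of $\pi^i$, one of $B,C$ satisfies $i$ by Lemma \ref{lem:basic}(a). Thus $(A,B,C)$ contradicts $(*)$.

Now form the $3\times3$ table whose rows are the bundles of $\pi^i$, whose columns are the bundles of $\pi^j$, and whose cells are their intersections. We have just shown that every row with an empty cell satisfies $j$. If there were two such rows, $\pi^i$ would contradict $(*)$. So the empty cells lie in one row and, by symmetry, in one column. Since $m\le8$, exactly one cell is empty and the other eight are singletons.

This holds for all $i\ne j$. Hence $m=8$, and each $\pi^i$ consists of a pair $B_i$ and two triples. The pairs $B_1,B_2,B_3$ are disjoint, and any other two bundles from different witnesses share exactly one item.

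\emph{The allocation.} Let $x,y$ be the two items outside $B_1\cup B_2\cup B_3$. Two of the three agents rank these items in the same way, so we may assume that $u_2(x)\ge u_2(y)$ and $u_3(x)\ge u_3(y)$. If $u_3(y)\ge0$, then
\[
\bigl(B_1,\ B_2,\ B_3\cup\{x,y\}\bigr)
\]
is satisfactory. Otherwise, let $T_i$ be the triple of $\pi^i$ that contains $y$. Its other two items come from the two pairs $B_j$ with $j\ne i$, so $x\notin T_i$. Any two of $T_1,T_2,T_3$ share only $y$, so together they cover all seven items other than $x$. Hence
\[
\bigl(T_1,\ (T_2\setminus\{y\})\cup\{x\},\ T_3\setminus\{y\}\bigr)
\]
is an allocation. It is satisfactory because $u_2(x)\ge u_2(y)$ and $u_3(y)<0$. Either way we have a contradiction.
\end{proof}

\subsection{$I$ has witnesses with no empty bundle}

Theorem \ref{thm:nonempty} is the case $t_i=\mu_i$ of the next statement.

\begin{theorem}\label{thm:induction}
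If $m\le n+5$ and every agent has a witness with no empty bundle, then there is a satisfactory allocation.
\end{theorem}
\begin{proof}
We use induction on $n$. Proposition \ref{prop:three} covers $n\le3$, so let $n\ge4$. By Lemma \ref{lem:sort}, assume that $u_i(o_1)\ge\dots\ge u_i(o_m)$ for all $i$. Fix a witness $\pi^i$ with no empty bundle for each agent $i$.

\emph{Case 1: every $\pi^i$ has a singleton.} Among all these singletons, take $\{o_k\}$ with $k$ largest, and give it to an agent in whose witness it occurs. Every other agent $j$ has a singleton $\{o_\ell\}$ in $\pi^j$ with $u_j(o_\ell)\ge u_j(o_k)$. Exchange $o_k$ and $o_\ell$ in $\pi^j$ (doing nothing if $k=\ell$), and delete the bundle $\{o_k\}$. The other $n-1$ bundles are nonempty and still satisfy $j$. So the induction hypothesis applies to the remaining $n-1$ agents and $m-1$ items.

\emph{Case 2: some witness, say $\pi^1$, has no singleton.} Its bundles have size at least two, and $m\le n+5\le2n+1$. So it consists of $n-1$ pairs and one further bundle. For a nonempty family $Y$ of these $n-1$ pairs, let $N(Y)$ be the set of agents satisfied by some member of $Y$. Note that $1\in N(Y)$.

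If $|N(Y)|>|Y|$ for every such $Y$, then Hall's theorem matches the pairs to agents $2,\dots,n$ so that all are satisfied. Agent $1$ takes the further bundle, and we are done.

Otherwise, choose a minimal nonempty $Y$ with $|N(Y)|\le|Y|$. Then $|N(Y)|=|Y|$: this is clear if $|Y|=1$, and if $|Y|>1$ it follows from minimality by dropping one pair. By minimality and Hall's theorem, we can give each agent of $N(Y)$ a different pair of $Y$ that satisfies her. Remove these agents, and replace each pair of $Y$ by one dummy. This leaves $n-|Y|\ge1$ agents and $m-|Y|$ items.

A remaining agent $j$ is satisfied by no pair of $Y$. We update her witness by treating the pairs $S\in Y$ one at a time. Since $|S|=2$, it lies in the union of two of her current bundles, say $P$ and $Q$. Replace these two by the single bundle consisting of $(P\cup Q)\setminus S$ and the dummy for $S$. This bundle is nonempty, and it satisfies $j$ by Lemma \ref{lem:basic}(b). In the end, $j$ has a witness with no empty bundle in the smaller instance. Apply the induction hypothesis and discard the dummies.
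\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Set $t_i=\mu_i$ for all $i$, so that every agent has a witness.

\begin{proof}[Proof of (1)]
This is contained in Proposition \ref{prop:three}.
\end{proof}

\begin{proof}[Proof of (2)]
Let $i$ be an agent with the largest threshold, so $t_i\ge0$. If $t_i=0$, give her all items. Then $u_i(\M)\ge nt_i=0$, and the empty bundle satisfies everyone else.

If $t_i>0$, replace each agent $j$ with $t_j\le0$ by a copy of $i$, with the same utilities and threshold as $i$. All thresholds are now positive, so no witness has an empty bundle, and Theorem \ref{thm:induction} gives a satisfactory allocation. Hand the bundles of the copies to $i$, who values each of them positively. The replaced agents receive the empty bundle, which satisfies them.
\end{proof}

\begin{proof}[Proof of (3)]
If $m<n$, add $n-m$ dummies and place them anywhere in the witnesses. Now, whenever a witness has an empty bundle, it also has a bundle with at least two items. Move one of these items into the empty bundle. Both resulting bundles are subsets of a satisfying bundle, so they satisfy a chores agent. Repeat until no bundle is empty, apply Theorem \ref{thm:induction}, and discard the dummies.
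\end{proof}

\section{Discussion}\label{sec:disc}

Hsu pointed out that MMS partitions with empty bundles escape his reduction rules. Theorem \ref{thm:nonempty} shows that for $m\le n+5$ they are the only possible obstacle, and Proposition \ref{prop:example} shows that they can be a real one. A counterexample with $m\le n+5$ needs at least four agents, all with negative guarantees, and some agent must have an empty bundle in each of her MMS partitions. We made no attempt to minimize the number $28$.

\begin{problem}
What is the least $n$ for which some additive instance with $n$ agents and at most $n+5$ items has no MMS allocation? The answer lies between $4$ and $28$.
\end{problem}

\appendix
\section{An Example}\label{app}

\begin{proof}[Proof of Proposition \ref{prop:example}]
Let $d=\lceil\log_2n\rceil$, and name the agents by $n$ distinct strings in $\{0,1\}^d$. Below, $k$ ranges over $\{1,\dots,d\}$ and $a$ over $\{0,1,2\}$, with subscripts $a$ read modulo $3$. The items are three chores $c_a$ and $6d$ goods $g^k_a,h^k_a$. Every string $r\in\{0,1\}^d$ defines a partition of the items into three bundles
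\[
A_a(r)=\{c_a\}\cup\{h^k_{a-r_k},\ g^k_{a-1+r_k}:1\le k\le d\}.
\]
The bundles $A_1(r)$ and $A_2(r')$ are disjoint only if $r=r'$, since they share $h^k_1$ or $g^k_1$ whenever $r_k\ne r'_k$.

\emph{A common utility.} Let the $4d$ numbers $\alpha^k_a,\beta^k$ be distinct positive integer powers of $10$. Define an additive function $w$ by
\[
w(g^k_a)=\alpha^k_a,\qquad w(h^k_a)=\alpha^k_a+\beta^k,\qquad
w(c_a)=-\sum_k\bigl(\alpha^k_a+\alpha^k_{a-1}+\beta^k\bigr).
\]
Then $w(A_a(r))=0$ for all $a$ and $r$, and so $w(\M)=0$.

Suppose that $w(S)=0$ and that $c_a$ is the only chore in $S$. Each of the $4d$ powers has an integer coefficient between $-3$ and $3$ in $w(S)$, so all these coefficients vanish. Thus, for each $k$, the set $S$ contains exactly two goods with superscript $k$. They have subscripts $a$ and $a-1$, and exactly one of them is an $h$. In other words, $S=A_a(r)$ for some $r$.

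\emph{The perturbations.} For an agent $s$, define an additive function $\delta_s$ by $\delta_s(g^k_a)=0$ and $\delta_s(h^k_a)=(-1)^{s_k}a$ for $a\in\{0,1,2\}$. Choose $\delta_s(c_a)$ so that $\delta_s(A_a(s))=-4d$. It has two properties.
\begin{enumerate}
\item[(i)] If $a\in\{1,2\}$ and $r\ne s$, then $\delta_s(A_a(r))<-4d$. Indeed, each $k$ with $r_k\neq s_k$ changes the value by $(-1)^{s_k}(s_k-r_k)=-1$.
\item[(ii)] If $S$ contains at least two chores, then $\delta_s(S)<-4d$. Indeed, $S$ differs only in goods from the union of the bundles $A_a(s)$ with $c_a\in S$. The values $|\delta_s|$ of all goods sum to $3d$, so $\delta_s(S)\le-8d+3d$.
\end{enumerate}
Let $u_s=Kw+\delta_s$, where $K$ is so large that $w(S)<0$ implies $u_s(S)<-4d$ for every $s$ and $S$. The bundles $A_0(s),A_1(s),A_2(s)$, together with $n-3$ empty bundles, show that $\mu_s\ge-4d$.

Suppose that an allocation gives every agent utility at least $-4d$. Then $w\ge0$ on every bundle, and since $w(\M)=0$, in fact $w=0$ on every bundle. So each agent $s$ values her bundle according to $\delta_s$. By (ii), nobody holds two chores. Hence two different agents hold bundles $A_1(r)$ and $A_2(r')$, and $r=r'$ by disjointness. One of these two agents is not $r$, which contradicts (i).
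\end{proof}

\end{document}
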